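# Dynamic mean-variance portfolio analysis under model risk: a transfer theorem for markets with many assets

Claude

*Autonomous unpublished manuscript*

Robust dynamic portfolio models allow for ambiguous mean returns, but they usually fix the rebalancing dates, the shape of the return distribution and the independence of successive returns. We bound the effect of all three choices in the mean-variance problem with proportional transaction costs, no short sales, and bounded drifts and volatilities. The tool is a model-independent transformation that carries a strategy from one market to another, at the price of a small loss in mean and variance and an equally small extension of the horizon. In lognormal markets, $H$ rebalancing dates match any finer schedule up to $O(\sqrt{\log H/H})$, uniformly in the numbers of assets and rival models. A single strategy nearly attains the lognormal frontier under all serially independent, sufficiently light-tailed laws with the same two moments. Here the error also depends polynomially on the dimension of the set of rival means. Finally, a small transitory price component of amplitude $\gamma$ that reveals no extra information about the mean is nearly worthless if switching between assets costs at least $2\gamma$. This threshold is sharp.

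## 1 INTRODUCTION

Consider an investor who trades $N$ assets with log-price vector $X_t$, where $X_0=0$, on dates $0=t_0<\dots<t_J=T$. Her holdings before and after rebalancing at $t_j$ are $w_j^-$ and $w_j^+$, and her purchases and sales are $b_j$ and $s_j$. These vectors are non-negative functions of the prices observed at $t_0,\dots,t_j$, and for $j<J$ they satisfy:

$$w_j^+=w_j^-+b_j-s_j,\qquad (1+c_b)e^\top b_j=(1-c_s)e^\top s_j,\qquad w_{j+1}^-=\exp(X_{t_{j+1}}-X_{t_j})\odot w_j^+ \tag{1.1}$$

Here $e$ is the vector of ones, $\odot$ and $\exp$ act componentwise, and $w_0^-$ is given with $e^\top w_0^-=1$. Money moved between two assets is multiplied by $\exp(-c)$, where $c=\log[(1+c_b)/(1-c_s)]\ge0$. Performance is measured by the excess wealth $W=e^\top w_J^--\hat w^\top\exp(X_T)$ over a buy-and-hold benchmark $\hat w\ge0$ with $e^\top\hat w\le1$. For a set $\mathcal A$ of rival models, Kuhn *et al* (2009) study the problem:

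$$\text{minimize}\quad \sup_{P\in\mathcal A}\mathrm{Var}_P(W)\qquad\text{s.t.}\quad \mathrm E_P(W)\ge\rho\quad\forall P\in\mathcal A,\quad\text{and (1.1)} \tag{$\mathcal P$}$$

The true model is fixed over time, so a strategy can learn it. Kuhn *et al* show how to turn a solution on a scenario tree into a strategy that is feasible, and at least as good, under every rival model.

Three sources of model risk remain outside their analysis. Only a few rebalancing dates can be handled. The full return distribution must be specified, and their experiments use lognormal laws that differ in their means. Lastly, returns are taken to be serially independent. In their Remark 5.5 they conjecture that this is harmless, because ambiguity should prevent weak dependence from being exploited.

Existing stability results do not settle these questions. Convergence of optimal values is known for one risky asset, both without frictions (Kreps and Schachermayer (2020)) and with a fixed transaction cost (Dolinsky (2010), Bayraktar *et al* (2020)). These limit theorems concern a known model. For general controlled diffusions, piecewise constant policies lose at most order $H^{-1/6}$ (Krylov (1999)), which Jakobsen *et al* (2019) improved to $H^{-1/4}$. Those bounds cover neither transaction costs nor rival models. Ekren *et al* (2015) find optimal rebalancing frequencies in the limit of small costs. Guasoni and Muhle-Karbe (2012) ask how far predictability survives transaction costs.

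The main contribution of this paper is one transfer theorem that addresses all three issues. Let $T=1$. Say that a strategy *matches* another up to $\varepsilon$ if its horizon is longer by at most $\varepsilon$ and, for every rival mean, its mean differs by at most $\varepsilon$ and its variance is larger by at most $\varepsilon$. Under the conditions of Section 2 we prove the following, with constants that do not depend on the number of assets or rival models.

- **Rebalancing.** In the lognormal market, every strategy is matched by one with $H$ dates per unit of time up to $O(\sqrt{\log H/H})$. For fixed $c>0$ the error is $O(\log H/H)$.
- **Shape.** Every lognormal strategy is matched by a single strategy under all independent laws that have the same two moments and satisfy a tail condition. The error is $O(((d+1)^4/H)^\alpha)$ for any $\alpha<1/5$, where $d$ is the affine dimension of the set of rival means. Note that $d$ is small when only a few factor premia are ambiguous, but it can be as large as $N$.
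- **Serial dependence.** Add to the log-prices a transitory component that is bounded by $\gamma$ and carries no extra information about the mean. If $c\ge2\gamma$, every strategy is matched in the independent lognormal market up to $O((\gamma\log(1/\gamma))^{1/3})$. If $c$ is a fixed fraction of $2\gamma$, risk can vanish at every return target, whatever the set of rival means.

In this setting, the conjecture of Kuhn *et al* therefore holds above a sharp threshold, and it is transaction costs rather than ambiguity that make it hold. The extension of the horizon can be avoided at the price of a weaker bound that involves $d$.

Section 2 defines the markets to be compared. Section 3 reduces a strategy to a small number of single-asset positions. Section 4 constructs the transformation and proves the main theorem, and Section 5 draws the consequences for efficient frontiers.

## 2 ROBUST DYNAMIC PORTFOLIO MODELS

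Let $\Sigma$ be the covariance matrix of log-returns per unit of time, and let $\mathcal M\subset\mathbb R^N$ be a nonempty set of rival mean log-returns. We assume throughout that, for some $\kappa\ge1$:

(C1) $|\mu_n|\le\kappa$ and $\Sigma_{nn}\le\kappa^2$ for all $\mu\in\mathcal M$ and all $n$, and $\mathcal M-\mathcal M$ lies in the range of $\Sigma$.

The set $\mathcal M$ need not be finite or convex. For convex sets in a frictionless and unconstrained diffusion market, Pham *et al* (2022) reduce the robust problem to one worst-case model. We use no such reduction.

Fix $a\in\mathcal M$ and put $d=\dim\operatorname{span}(\mathcal M-a)$. Choose a $d\times N$ matrix $A$ such that $A\Sigma A^\top=I_d$ and the columns of $\Sigma A^\top$ span this space. Every $\mu\in\mathcal M$ can be written as:

$$\mu=a+\Sigma A^\top\theta,\qquad\theta=A(\mu-a)$$

Below, $\theta$ always corresponds to $\mu$ in this way. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a symmetric $N\times N$ matrix $\Psi$ with columns $\Psi_n$, set:

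$$[\Psi]=\max\Big\{\max_{n,m}|\Psi_{nm}|,\ \max_n|A\Psi_n|,\ \|A\Psi A^\top\|\Big\}$$

Then $[\Sigma]\le\kappa^2$. Fix an integer $H\ge3$ and put $\Delta=1/H$. The *real market*, in which a strategy is to be implemented, is described by one of three ambiguity sets. Each of their models has a mean parameter $\mu\in\mathcal M$.

- The lognormal set $\mathcal A_L$ consists of the laws $P_\mu$ under which $X$ is a Brownian motion with drift $\mu$ and covariance $\Sigma$.
- The independent set $\mathcal A_I$ consists of all laws under which the log-returns over periods of length $\Delta$ have the form $\mu\Delta+u_h$. The $u_h$ are independent and centered, have covariance $\Sigma\Delta$, and satisfy $\mathrm E\exp(zu_{h,n})\le\exp(\kappa^2z^2\Delta/2)$ for all real $z$ and $\mathrm E|Au_h|^3\le3\kappa(d\Delta)^{3/2}$.
- The weakly dependent set $\mathcal A_W(\beta)$ consists of all laws of processes $X_t=\mu t+\bar M_t+\bar g_t-\bar g_0$. Here $\bar M$ is a continuous martingale starting at zero, $\bar g$ is adapted, and $\max_n|\bar g^n_t|$, $|A\bar g_t|$ and $[\langle\bar M\rangle_t-\Sigma t]$ never exceed $\beta$.

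The last two sets contain the lognormal models.

The strategy to be transferred lives in a *surrogate market*. This is a family $(Q_\mu)_{\mu\in\mathcal M}$ on a space with filtration $(\mathcal G_t)$, where each $\mathcal G_t$ is generated by a random element of a standard Borel space. Its log-prices are:

$$X_t=at+M_t+g_t-g_0$$

Here $M$ is a continuous $Q_a$-martingale starting at zero and $g$ is adapted. With $\Psi_t=\langle M\rangle_t-\Sigma t$, we require for all $t\le1$, all $n$ and all $\mu\in\mathcal M$:

(C2) $|g_t^n|\le\gamma$;

(C3) $[\Psi_t]\le\delta$ and $|(\Psi_tA^\top\theta)_n|\le\delta$;

(C4) $\mathrm dQ_\mu/\mathrm dQ_a=\exp(\theta^\top AM_t-\tfrac12\theta^\top A\langle M\rangle_tA^\top\theta)$ on $\mathcal G_t$.

Surrogate strategies may use all of $\mathcal G_t$ and any finite set of dates. The parameter $\gamma$ measures dependence in the means, and $\delta$ measures dependence in the covariances. Condition (C4) says that $\mu$ can be learned only through the drift it adds to $M$. The lognormal market is a surrogate market with $\gamma=\delta=0$.

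REMARK 2.1 Stationary Gaussian autoregressive moving average log-returns split into a random walk and a transitory component (Beveridge and Nelson (1981)). In that case $\Sigma$ is the long-run covariance and $\delta=0$. The transitory component has the size of one period's return, and it must be truncated to satisfy (C2). Kuhn *et al* (2009) likewise truncate returns to a compact set.

## 3 REFORMULATION IN TERMS OF LOTS

A *lot* is a position that is held in one asset at a time. It consists of an initial asset $n(0-)$, an adapted asset index $n(t)$ that changes only on trading dates, and a weight $v$ known on the last trading date. If the lot switches $\nu$ times, we require $0\le v\le\exp(-c\nu)$, with $v=1$ when $c=0$. A lot may use a random seed that is independent of the market.

For a vector process $U$, let $\int\mathrm dU^n$ be the sum, over the holding intervals of the lot, of the increments of the component held. The terminal value of the lot is $Y=v\exp(\int\mathrm dX^n)$. Representing wealth as an average over single-asset sequences is familiar from universal portfolios (Cover and Ordentlich (1996)). We need the following version.

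LEMMA 3.1 *(i) For every strategy there is a lot, with $n(0-)$ drawn from $w_0^-$, whose value averaged over the seed equals the terminal wealth.*

*(ii) Conversely, take a lot driven by past prices and a seed, with $n(0-)$ drawn from $w_0^-$. Let $\zeta\ge0$ be a function of the seed with $\mathrm E(\zeta\mid n(0-))=1$. Then the average of $\zeta Y$ over the seed is the terminal wealth of a strategy.*

PROOF (i) On a given date let $p=(w^+-w^-)_+$ and $q=(w^--w^+)_+$. Then $b=p+z$ and $s=q+z$ for some $z\ge0$. Hence $e^\top p\le\exp(-c)e^\top q$, with equality if $c=0$.

A lot in asset $n$ is sold with probability $q_n/w_n^-$. If it is sold, its weight is multiplied by $e^\top p/e^\top q$, and it moves to asset $m$ with probability $p_m/e^\top p$. If $p=0$, it stays where it is with weight zero. This changes the average holdings from $w^-$ to $w^--q+p=w^+$. The claim follows by induction over the dates.

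(ii) Start the lot with capital $\zeta$, charge the factor $\exp(-c)$ at each switch, and reduce its weight to $v$ on the last trading date. This reduction is needed only if $c>0$, and (1.1) then permits it through simultaneous purchases and sales. The feasible pairs $(w^-,w^+)$ form a polyhedral cone, and the dynamics are linear in the holdings. Averaging over the seed therefore preserves (1.1) and non-anticipativity, and it gives the initial holdings $w_0^-$. □

Part (ii) is the averaging device of Kuhn *et al* (2009, Theorem 5.4).

From now until the end of Section 4, assume $c'=c-2\gamma\ge0$. Put $\bar\nu=\lceil2\log H/c'\rceil$, with $\bar\nu=\infty$ if $c'=0$, and use the convention $0\cdot\infty=0$. Let $T,\tau\in(0,1]$ be multiples of $\Delta$ such that:

$$\tau\ge C_0\Big(\min\big\{\sqrt{\log H/H},\ \bar\nu/H\big\}+\delta\bar\nu+\gamma\min\{H,\bar\nu\}\Big) \tag{3.1}$$

The constant $C_0\ge6$ depends only on $\kappa$ and is chosen in Lemma 4.3. Generic constants $C$, including those in $O(\cdot)$, depend only on $\kappa$ unless stated otherwise. Note that (3.1) implies $\gamma,\delta\le1$, $\delta\le c'/12$ and $\Delta\le\tau/C_0$.

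We absorb the transitory component into the transaction costs, in the manner of the shadow prices of Jouini and Kallal (1995). A surrogate lot has at most $\nu+1$ holding intervals, so:

$$Y=v'\exp\Big(\int_0^Ta_{n(t)}\,\mathrm dt+\int\mathrm dM^n\Big),\qquad v'=v\exp\Big(\int\mathrm dg^n\Big)\le\exp(2\gamma-c'\nu) \tag{3.2}$$

Fix a surrogate strategy with horizon $T$ and excess wealth $W$. Let $k=2\lceil1/\tau\rceil$, so that $2\le k\tau\le4$. Following Maurey's sampling method (Pisier (1981)), we draw $k$ lots with independent seeds.

The first $k/2$ are copies of the lot in Lemma 3.1(i). Any of them that attempts more than $\bar\nu$ switches is frozen and given weight zero. The other $k/2$ represent the benchmark. Each holds one asset, drawn in proportion to $\hat w$, with weight $e^\top\hat w$; the asset is arbitrary if $\hat w=0$. Set $W_k=\sum_i\chi_iY_i$, where $\chi_i=2/k$ in the first group and $\chi_i=-2/k$ in the second.

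LEMMA 3.2 *Under every $Q_\mu$ we have $\mathrm E(Y_i^4)\le C$ and $|\mathrm E(W_k^j)-\mathrm E(W^j)|\le C\tau$ for $j=1,2$.*

PROOF By Girsanov's theorem, $M^\mu=M-\langle M\rangle A^\top\theta$ is a $Q_\mu$-martingale. Consider a lot before freezing. The exponent in (3.2) equals:

$$\int_0^T\mu_{n(t)}\,\mathrm dt+I+\int\mathrm d(\Psi A^\top\theta)^n,\qquad I=\int\mathrm d(M^\mu)^n$$

By (C3), the last term is at most $2\delta(\nu+1)$, and $\langle I\rangle\le\kappa^2+2\delta(\nu+1)$. Therefore:

$$Y^4\le C\exp(4I-8\langle I\rangle)\exp((24\delta-4c')\nu)$$

The first exponential has expectation at most one, and $24\delta\le2c'$. Thus $\mathrm E(Y^4\exp(2c'\nu))\le C$. Freezing consequently changes $Y$ by at most $C/H\le C\tau$ in $L^4$.

Without freezing, $W_k$ has conditional mean $W$ given $\mathcal G_T$. Its expected conditional variance is at most $\sum_i\chi_i^2\mathrm E(Y_i^2)\le C\tau$. This proves the claim. □

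## 4 APPROXIMATION

We now use real returns to simulate the surrogate market without knowing $\mu$. The real returns are paid into a Gaussian buffer, and the surrogate increments are withdrawn from it. Any mismatch between the covariances of the two markets accumulates in the covariance of the buffer.

Withdrawals rest on a completion argument of the kind used in martingale central limit theory (Dvoretzky (1972)).

LEMMA 4.1 *Let $Z$ be a continuous vector local martingale starting at zero, and let $R$ be a bounded matrix known at time zero. Let $\sigma$ be a bounded stopping time with $\langle Z\rangle_\sigma\preceq R$. If $D'$ has law $\mathcal N(0,R-\langle Z\rangle_\sigma)$ given the entire history, then $Z_\sigma+D'$ has law $\mathcal N(0,R)$ given the information at time zero.*

PROOF The conditional characteristic function at $z$ is $\exp(-z^\top Rz/2)$ times the conditional expectation of $\exp(\mathrm iz^\top Z_\sigma+z^\top\langle Z\rangle_\sigma z/2)$. The latter variable is the terminal value of a bounded martingale that starts at one. □

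For a list $n=(n_1,\dots,n_k)$ of assets, define:

$$\Pi_nx=(x_{n_1}/\sqrt k,\dots,x_{n_k}/\sqrt k,\ Ax)\in\mathbb R^{k+d},\qquad\Gamma_n=\Pi_n\Sigma\Pi_n^\top$$

The lower right block of $\Gamma_n$ is $I_d$, and its upper right block $B$ satisfies $\|B\|\le\kappa$. Since $\Gamma_n\succeq0$, its quadratic form at $(z,z')$ is at least $|B^\top z+z'|^2$. Moreover, $|z|^2+|z'|^2\le4\kappa^2(|z|^2+|B^\top z+z'|^2)$. Hence:

$$\operatorname{diag}(I_k,0)+\Gamma_n\succeq I/(4\kappa^2) \tag{4.1}$$

Let $n(t)$ be the list of assets held by the $k$ surrogate lots, and put $Z_t=\int_0^t\Pi_{n(u)}\,\mathrm dM_u$. Let $L=T/\Delta$. For $l=1,\dots,L$, draw independent uniform times $U_l\in[(l-1)\Delta,l\Delta)$. Set $n^0=n(0-)$ and $n^l=n(U_l)$. We write $\omega_l$ for the surrogate history up to time $l\Delta$, including the seeds of the lots and all the times $U_j$.

With $\Delta_0=\tau$ and $\Delta_l=\Delta$ for $l\ge1$, define the following functions of $\omega_l$:

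$$S_l=\operatorname{diag}(\tau I_k,0)+\sum_{j=0}^l\Delta_j\Gamma_{n^j},\qquad R_l=S_l-\langle Z\rangle_{l\Delta},\qquad R_l^-=S_{l-1}-\langle Z\rangle_{l\Delta}$$

Put $\lambda=\tau/(8\kappa^2)$, so that $S_0\succeq2\lambda I$ by (4.1). Let $F_l$ be the event that $R_j^-\succ\lambda I$ for all $1\le j\le l$.

Next we define withdrawal kernels, working under $Q_a$ on $F_{l-1}$. Stop the increment of $Z$ after $(l-1)\Delta$ at time $l\Delta$, or earlier if the smallest eigenvalue of $S_{l-1}-\langle Z\rangle_t$ reaches $\lambda$. Complete this increment as in Lemma 4.1, with $R=R_{l-1}$, and call the sum $D$. Let $K_l(\omega_{l-1},D;\cdot)$ be a regular conditional law of $\omega_l$ given $(\omega_{l-1},D)$. This kernel does not depend on $\mu$.

In the real market, step $0$ is the interval $[0,\tau]$, and step $l\ge1$ is $[\tau+(l-1)\Delta,\tau+l\Delta]$. Let $y_l$ be the real log-return over step $l$. The investor proceeds as follows.

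1. She draws $\omega_0$ and, independently, $\epsilon\sim\mathcal N(0,\tau I_k)$. She places lot $i$ in asset $n_i^0$ with capital $\zeta_i=\exp(\sqrt k\,\epsilon_i-k\tau/2)$. At time $\tau$ she sets $D_0=(\epsilon,0)+\Pi_{n^0}(y_0-a\tau)$.
2. At the start of step $l\ge1$ she draws $\omega_l$ from $K_l(\omega_{l-1},D_{l-1};\cdot)$. If $F_l$ fails, she stops trading for good. Otherwise she moves the lots to the assets $n^l$ and computes:
$$D_l^-=D_{l-1}-(Z_{l\Delta}-Z_{(l-1)\Delta}),\qquad D_l=D_l^-+\Pi_{n^l}(y_l-a\Delta)$$
3. At the start of step $L$, unless she has stopped, she gives each of the first $k/2$ lots the weight $\tilde v_i=v_i'\exp(-2\gamma-2\gamma\min\{H,\bar\nu\})$. The benchmark lots always keep the weight $\tilde v_i=e^\top\hat w$.

She also stops on the null set where a kernel returns a history that fails to extend the previous one or violates the surrogate's almost sure bounds.

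Real lot $i$ makes $\tilde\nu_i\le\min\{\nu_i,H,\bar\nu\}$ switches. By (3.2), $\tilde v_i\le\exp(-c\tilde\nu_i)$, and the first $k/2$ weights equal one if $c=0$. These weights are therefore admissible.

Let $\tilde Y_i$ be the terminal value of real lot $i$, including the factor $\zeta_i$, and put $\tilde W=\sum_i\chi_i\tilde Y_i$. Let $W'$ be the average of $\tilde W$ over all of the investor's random draws. By Lemma 3.1(ii) and convexity, $W'$ is the excess wealth of a strategy with horizon $T+\tau$. Under every model:

$$\mathrm E(W')=\mathrm E(\tilde W),\qquad\mathrm{Var}(W')\le\mathrm{Var}(\tilde W) \tag{4.2}$$

The next lemma shows that the simulation is exact under all lognormal models at once. Write $\tilde\theta=(0,\theta)\in\mathbb R^{k+d}$.

LEMMA 4.2 *Let the real market follow $P_\mu$. On the event that the investor has not stopped, $\omega_l$ has the law $Q_\mu$ restricted to $F_l$. Given $\omega_l$, the vectors $D_l^-$ and $D_l$ have laws $\mathcal N(R_l^-\tilde\theta,R_l^-)$ and $\mathcal N(R_l\tilde\theta,R_l)$, respectively.*

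PROOF First let $\mu=a$. The claim for $D_0$ is immediate. Suppose it holds for $l-1$. By Lemma 4.1, $(\omega_{l-1},D_{l-1})$ has the same law on $F_{l-1}$ as the pair $(\omega_{l-1},D)$ that defines $K_l$. Hence $(\omega_l,D_{l-1})$ has the law of $(\omega_l,D)$. On $F_l$ the increment of $Z$ was not stopped early, so $D_l^-$ is conditionally $\mathcal N(0,R_l^-)$. Adding the independent real return gives $\mathcal N(0,R_l)$.

Now let $\mu$ be arbitrary. The last $d$ components of $D_l+Z_{l\Delta}$ are $A\sum_{j\le l}(y_j-a\Delta_j)$, and the lower right block of $R_l+\langle Z\rangle_{l\Delta}$ is $(\tau+l\Delta)I_d$. Thus, up to the end of step $l$:

$$\frac{\mathrm dP_\mu}{\mathrm dP_a}=\exp\big(\tilde\theta^\top Z_{l\Delta}-\tfrac12\tilde\theta^\top\langle Z\rangle_{l\Delta}\tilde\theta\big)\,\exp\big(\tilde\theta^\top D_l-\tfrac12\tilde\theta^\top R_l\tilde\theta\big)$$

The first factor is $\mathrm dQ_\mu/\mathrm dQ_a$ by (C4). The second is the density of $\mathcal N(R_l\tilde\theta,R_l)$ with respect to $\mathcal N(0,R_l)$. The same factorization at the start of step $l$ gives the claim for $D_l^-$. □

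We must also show that the buffer is rarely exhausted. For a symmetric matrix $R$ of order $k+d$, let $\|R\|_*$ be the largest of three numbers:

- $k$ times the largest absolute entry of the upper left $k\times k$ block;
- $\sqrt k$ times the largest Euclidean row norm of the upper right block;
- the operator norm of the lower right block.

Each block has operator norm at most $\|R\|_*$, so $\|R\|\le2\|R\|_*$. Also, $\|\Pi_n\Psi\Pi_n^\top\|_*\le[\Psi]$.

LEMMA 4.3 *If $C_0$ is large enough, then for every $\mu\in\mathcal M$ there is an event $G\subset F_L$ with $Q_\mu(G)\ge1-\tau^2$ on which, for all $i,j\le k$:*

$$k(R_L)_{ij}=k\tau1_{\{i=j\}}+O(\tau),\qquad\sum_{l=0}^L\Delta_l\mu_{n_i^l}-\int_0^T\mu_{n_i(t)}\,\mathrm dt=O(\tau)$$

PROOF Consider the partial sums over $l\ge1$ of:

$$\Delta\Gamma_{n^l}-\int_{(l-1)\Delta}^{l\Delta}\Gamma_{n(t)}\,\mathrm dt\qquad\text{and}\qquad\Delta\mu_{n_i^l}-\int_{(l-1)\Delta}^{l\Delta}\mu_{n_i(t)}\,\mathrm dt$$

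The lower right block of the matrix terms vanishes. After the scaling used in $\|\cdot\|_*$, there remain at most $k^2+2k\le24H^2$ scalar or vector sums. Given the paths of the lots, each has independent centered terms of norm at most $2\kappa^2\Delta$.

A Hilbert space martingale whose increments have norms at most $r_l$ reaches norm $u$ with probability at most $2\exp(-u^2/(2\sum r_l^2))$ (Pinelis (1994, Theorem 3.5)). Hence all partial sums are at most $C\sqrt{\log H/H}$ on an event $G$ of probability at least $1-H^{-2}\ge1-\tau^2$. They are also always at most $C\bar\nu/H$, because a term vanishes unless one of the one or two lots involved switches in that interval.

Next, we have:

$$\langle Z\rangle_t-\int_0^t\Gamma_{n(u)}\,\mathrm du=\int_0^t\Pi_{n(u)}\,\mathrm d\Psi_u\,\Pi_{n(u)}^\top$$

Each entry, row or block that enters $\|\cdot\|_*$ involves at most two lots, and so is a sum of at most $2\bar\nu+1$ increments. By (C3), this matrix has $\|\cdot\|_*$-norm at most $6\delta\bar\nu$.

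Together with (3.1) and $\|\Delta\Gamma_n\|_*\le\kappa^2\Delta$, these bounds give on $G$:

$$\|R_l-S_0\|_*+\|R_l^--S_0\|_*\le C\tau/C_0$$

Here $C$ does not depend on $C_0$. Since $S_0\succeq2\lambda I$, a large $C_0$ ensures $G\subset F_L$. Finally, $k(S_0)_{ij}=k\tau1_{\{i=j\}}+O(\tau)$, and step $0$ adds at most $\kappa\tau$ to the drift sum. □

We can now prove the main result.

THEOREM 4.4 *Assume (C1)–(C4) and $c\ge2\gamma$. Let $T,\tau\in(0,1]$ be multiples of $\Delta$ that satisfy (3.1). Let the ambiguity set $\mathcal A$ of the real market be one of the following:*

*(a) $\mathcal A_L$;*

*(b) $\mathcal A_I$, provided that $\tau\ge((d+1)^4/H)^\alpha$ for some $\alpha\in(0,1/5)$;*

*(c) $\mathcal A_W(\beta)$, provided that $\beta\le\tau^6/((d+1)H^2)$.*

*For every surrogate strategy with horizon $T$ and excess wealth $W$, there is a real strategy with horizon $T+\tau$, trading only at multiples of $\Delta$, whose excess wealth $W'$ satisfies:*

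$$|\mathrm E_P(W')-\mathrm E_{Q_\mu}(W)|\le C\tau,\qquad\mathrm{Var}_P(W')\le\mathrm{Var}_{Q_\mu}(W)+C\tau$$

*for every $\mu\in\mathcal M$ and every $P\in\mathcal A$ with mean parameter $\mu$. The constant $C$ depends only on $\kappa$ and, in case (b), on $\alpha$.*

PROOF By (4.2) and Lemma 3.2, it suffices to show:

$$|\mathrm E_P(\tilde W^j)-\mathrm E_{Q_\mu}(W_k^j)|\le C\tau,\qquad j=1,2 \tag{4.3}$$

We first note that in all three cases:

$$\mathrm E_P(\tilde Y_i^p)\le C(\kappa,p)\qquad\text{for every }p\ge1 \tag{4.4}$$

Indeed, weights are at most one, $k\tau\le4$, and each asset is chosen before its return is seen. In cases (a) and (b), iterate the exponential moment bound over the periods. In case (c) there are at most $H+1$ holding intervals and $H\beta\le1$. The drift, the transitory gains and the quadratic variation of a lot are then all bounded by $C$.

*Case (a).* Summing the updates of the buffer shows that, on $F_L$:

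$$\tilde Y_i=\tilde v_i\exp\Big(\sqrt k\,D_{L,i}-\frac{k\tau}2+\sum_{l=0}^L\Delta_la_{n_i^l}+\int\mathrm dM^{n_i}\Big) \tag{4.5}$$

Since $\Gamma_n\tilde\theta=\Pi_n(\mu-a)$, we also have:

$$\sqrt k\,(R_L\tilde\theta)_i=\sum_{l=0}^L\Delta_l(\mu-a)_{n_i^l}-\int_0^T(\mu-a)_{n_i(t)}\,\mathrm dt-\int\mathrm d(\Psi A^\top\theta)^{n_i}$$

By (3.1), the last term is $O(\tau)$ and $\tilde v_i=v_i'\exp(O(\tau))$. Put $D^\circ=D_L-R_L\tilde\theta$. Comparing (4.5) with (3.2) and using Lemma 4.3, we obtain on $G$:

$$\tilde Y_i=Y_i\exp\big(\sqrt k\,D_i^\circ-k\tau/2+r_i\big)$$

Here $r_i=O(\tau)$ is a function of $\omega_L$. By Lemma 4.2, $D^\circ$ is conditionally $\mathcal N(0,R_L)$. The formula for lognormal moments and Lemma 4.3 now give, on $G$:

$$\mathrm E(\tilde Y_i\mid\omega_L)=Y_i(1+O(\tau)),\qquad\mathrm E(\tilde Y_i\tilde Y_j\mid\omega_L)=Y_iY_j\exp(k\tau1_{\{i=j\}})(1+O(\tau))$$

Sum these identities with the coefficients $\chi_i$ and $\chi_i\chi_j$. Since $\sum_i|\chi_i|=2$ and $\sum_i\chi_i^2\le2\tau$, the first two moments of $\tilde W1_G$ and $W_k1_G$ differ by $O(\tau)$. The complement of $G$ has probability at most $\tau^2$ in both markets. By the Cauchy–Schwarz inequality and the fourth moment bounds, it contributes $O(\tau)$. This proves (4.3).

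*Reduction of cases (b) and (c).* Let the *state* after step $l$ be $(\omega_l,D_l)$, or a single absorbing state if the investor has stopped. Let $f$ be the function of the final state obtained by summing the right-hand sides of (4.5) with coefficients $\chi_i$, and put $f=0$ in the absorbing state.

Suppose that $f$ has bounded moments of all orders under $P$ and is within $C\tau$ of $\tilde W1_{F_L}$ in $L^2$. Suppose also that the law of the final state is within total variation distance $C\tau^{1+\iota}$ of its law in case (a), for some $\iota\in(0,1]$. Couple the two final states maximally and apply Hölder's inequality with a large exponent, together with (4.4). Then (4.3) follows from case (a).

We use two estimates for a covariance matrix $R\succeq\ell I$. First, let $\xi\sim\mathcal N(m,R)$ be independent of $u$ and $u'$, which have equal means and covariances. Then:

$$\mathrm{TV}(\xi+u,\xi+u')\le C\ell^{-3/2}\big(\mathrm E|u-\mathrm Eu|^3+\mathrm E|u'-\mathrm Eu'|^3\big) \tag{4.6}$$

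This is Lindeberg's argument. Expand the Gaussian density to second order, and note that its third derivative in direction $z$ has $L^1$ norm at most $C|R^{-1/2}z|^3$. Second, if $R+B\succeq0$, then:

$$\mathrm{TV}\big(\mathcal N(m,R),\mathcal N(m',R+B)\big)\le C\big(|m-m'|/\sqrt\ell+\|B\|_F/\ell\big) \tag{4.7}$$

This follows from Pinsker's inequality when $\|B\|_F\le\ell/2$, and it is trivial otherwise. Both constants are absolute.

*Case (b).* Modify the procedure by adding independent $\mathcal N(0,\eta^2I_d)$ noise to the last $d$ components of $D_0$, where $\eta^2=\tau^3/\sqrt{d+1}$. The assumption on $\tau$ gives $\eta^2\ge\Delta$. Formula (4.5) is unaffected, so $f=\tilde W1_{F_L}$. By the definition of $\mathcal A_I$:

$$\mathrm E|\Pi_nu_h|^3\le C((d+1)\Delta)^{3/2}$$

Within step $0$, replace the returns by Gaussian ones, one period at a time. After $h$ replacements, (4.1) shows that the Gaussian part of $D_0$ has covariance at least $(\eta^2+h\Delta)I/(8\kappa^2)$. By (4.6), the total cost in total variation is at most:

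$$C\sum_{h\ge0}\Big(\frac{(d+1)\Delta}{\eta^2+h\Delta}\Big)^{3/2}\le\frac{C(d+1)^{3/2}\sqrt\Delta}{\eta}\le C(d+1)^2H^{-1/2}\tau^{-3/2}$$

By (4.7), removing the added noise then costs at most $C\eta^2\sqrt d/\tau\le C\tau^2$.

After step $0$ the state is a Markov chain, because the returns are independent. Replace the returns by Gaussian ones in the order $l=1,\dots,L$. When step $l$ is replaced, all earlier steps are already as in case (a). By Lemma 4.2, $D_l^-$ is then conditionally Gaussian with covariance at least $\lambda I$. By (4.6), the replacement costs at most $C((d+1)\Delta/\tau)^{3/2}$, and later transitions cannot increase this distance.

The total distance is therefore at most:

$$C\big(\tau^2+(d+1)^2H^{-1/2}\tau^{-3/2}\big)\le C\big(\tau^2+\tau^{1/(2\alpha)-3/2}\big)$$

Both exponents exceed one, as required.

*Case (c).* Add independent $\mathcal N(0,\eta^2I_{k+d})$ noise to the buffer at every step $l=0,\dots,L$, where now $\eta^2=\tau^3/(H\sqrt{k+d})$. The two sides of (4.5) then differ by the exponential of a centered Gaussian variable with variance at most $k(H+1)\eta^2\le C\tau^2$. Hence $f$ has the required moment and approximation properties.

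Condition on everything known at the start of step $l$, including $\omega_l$, and write $\Pi=\Pi_{n^l}$. Let $m$ and $B$ be the increments over that step of $\Pi\bar g$ and of $\Pi(\langle\bar M\rangle_t-\Sigma t)\Pi^\top$. They satisfy:

$$|m|\le C\beta,\qquad\|B\|_F\le C\beta\sqrt{d+1},\qquad\|B\|\le4\beta\le\eta^2$$

Given the real path, $m$ plus the added noise has law $\mathcal N(m,\eta^2I)$. By (4.7), replacing this law by $\mathcal N(0,\eta^2I-B)$ costs at most $C\beta\sqrt{d+1}/\eta^2$. After this replacement, Lemma 4.1 shows that the amount added to the buffer has exactly the conditional law:

$$\mathcal N\big(\Delta_l\Pi(\mu-a),\ \Delta_l\Gamma_{n^l}+\eta^2I\big)$$

Coupling step by step, we may therefore pass to the lognormal market with added noise. The total cost is at most $CH\beta\sqrt{d+1}/\eta^2\le C\tau^2$.

Finally, remove the noise in the order $l=0,\dots,L$. By Lemma 4.2 and (4.7), this costs at most $CH\eta^2\sqrt{k+d}/\tau=C\tau^2$. □

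## 5 CONSEQUENCES FOR THE EFFICIENT FRONTIER

Let $V_H^L(T,\rho)$ and $V_H^I(T,\rho)$ be the optimal values of $\mathcal P$ for $\mathcal A_L$ and $\mathcal A_I$ when trading is restricted to multiples of $1/H$. Let $V^L$, $V^W$ and $V^Q$ be the optimal values for $\mathcal A_L$, $\mathcal A_W(\beta)$ and a surrogate family when any finite set of dates is allowed. An infeasible problem has value $+\infty$. By inclusion, $V^L\le V_H^L\le V_H^I$ and $V^L\le V^W$.

For two frontiers, write $V\preceq_\tau V'$ if:

$$V(1+\tau,\rho-C\tau)\le V'(1,\rho)+C\tau\qquad\text{for all }\rho$$

COROLLARY 5.1 *Assume (C1). Each relation below holds for some $\tau$ of the stated order, whenever that order is sufficiently small. All constants depend only on $\kappa$ and, in (ii), on $\alpha$.*

*(i) $V_H^L\preceq_\tau V^L$ with $\tau=O\big(\min\{\sqrt{\log H/H},\ (1+c^{-1}\log H)/H\}\big)$.*

*(ii) $V_H^I\preceq_\tau V^L$ with $\tau=O\big(((d+1)^4/H)^\alpha\big)$, for any $\alpha\in(0,1/5)$.*

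*(iii) $V^W\preceq_\tau V^L$ with $\tau=O\big(((d+1)\beta)^{1/11}\big)$, for $\beta>0$.*

*(iv) Under (C2)–(C4) with $\delta=0$ and $0<2\gamma\le\min\{c,1/2\}$, we have $V^L\preceq_\tau V^Q$ with $\tau=O\big((\gamma\log(1/\gamma))^{1/3}\big)$.*

*(v) Under (C2)–(C4) with $2\gamma<c$ and $0<\gamma+\delta\le1/3$, we have $V^L\preceq_\tau V^Q$ with:*

$$\tau=O\Big((\gamma+\delta)\Big(1+\frac{\log(1/(\gamma+\delta))}{c-2\gamma}\Big)\Big)$$

PROOF Apply Theorem 4.4 with $T=1$, rounding $\tau$ up to a multiple of $1/H$.

For (i)–(iii), take the lognormal market as the surrogate and use cases (a), (b) and (c), respectively. In (iii), choose $m=\lfloor((d+1)\beta)^{-1/22}\rfloor$, $H=m^5$ and $\tau=m^{-2}$.

For (iv), use case (a) with $H=\lceil(\gamma^{-2}\log(1/\gamma))^{1/3}\rceil$. For (v), use case (a) with $H=\lceil1/(\gamma+\delta)\rceil$. □

Parts (ii) and (iii) say that the independent lognormal family is nearly least favorable in two much larger ambiguity sets. Parts (iv) and (v) say that even an investor who knows the dependence structure gains little from it.

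The extension of the horizon gives the investor time to fill the buffer. It can be removed as follows.

LEMMA 5.2 *In the lognormal market, let a strategy have horizon $T\in[1/2,2]$, and let $0<\tau\le1/8$. There is a strategy with horizon $T-\tau$ whose mean differs, and whose variance is larger, by at most $C\sqrt{(d+1)\tau}$ under every $P_\mu$. It trades only at $t^*=T-2\tau$ and on the original dates before $t^*$.*

PROOF Represent the strategy by a lot, and define:

$$\Phi(X)=\mathrm E_{\rm seed}\Big[v\exp\Big(\int_0^{t^*}\mathrm dX^n\Big)\Big]-\hat w^\top\exp(X_{t^*})$$

This omits only the price changes after $t^*$, so it is within $C\sqrt\tau$ of $W$ in $L^2$. Since $v\le1$, we have $|\Phi|\le\Lambda$ for a variable $\Lambda$ that has bounded moments and depends only on the path up to $t^*$.

Let $\hat X$ agree with $X$ up to $t^*$. After $t^*$, let it continue as an independently simulated lognormal path with parameter $\hat\theta=A(X_{t^*}-at^*)/t^*$. Follow the lot before $t^*$, then stop switching and reduce its weight to the terminal weight it would have along $\hat X$. Averaged over the lot's seed, the resulting excess wealth is within $C\sqrt\tau$ of $\Phi(\hat X)$ in $L^2$.

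Given the past, the two continuations are within total variation distance $\sqrt\tau\,|\hat\theta-\theta|$, by Pinsker's inequality. Moreover, $\mathrm E|\hat\theta-\theta|^2=d/t^*\le4d$. By the Cauchy–Schwarz inequality, the first two moments of $\Phi(X)$ and $\Phi(\hat X)$ thus differ by at most $C\sqrt{d\tau}$.

By Lemma 3.1(ii), averaging over the simulated continuation gives a strategy. This preserves the mean and does not increase the variance. □

REMARK 5.3 Apply Lemma 5.2 before Theorem 4.4 in parts (i)–(iii) of Corollary 5.1, and after it in parts (iv) and (v). Each relation $V\preceq_\tau V'$ then has a counterpart at equal horizons:

$$V(1,\rho-\varepsilon)\le V'(1,\rho)+\varepsilon,\qquad\varepsilon=C\sqrt{(d+1)\tau}$$

Our last result shows that the condition $c\ge2\gamma$ cannot be relaxed by any constant factor. For comparison, a lognormal lot with horizon $T\le2$ has mean at most $\exp(3\kappa^2)$. Thus $V^L(T,\rho)=+\infty$ for all larger $\rho$.

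PROPOSITION 5.4 *Let $N=2$, $\Sigma=I_2$ and $0<r<1$, and let $\mathcal M$ be any set satisfying (C1). There is a sequence of surrogate markets with $\delta=0$, $\gamma\to0$ and $c=2r\gamma$ along which $V^Q(1,\rho)\to0$ for every $\rho\ge0$. The strategies that achieve this use only past prices.*

PROOF Let $M$ be a standard Brownian motion under $Q_a$, and define $Q_\mu$ by (C4). Take $J$ periods and $\gamma=J^{-3/4}$. Put $z_0=1$ and $z_j=\operatorname{sign}(M^1_{j/J}-M^1_{(j-1)/J})$, and set $g_t=\gamma(z_j,-z_j)$ for $j/J\le t<(j+1)/J$.

The signs can be read from the prices recursively. Indeed, $z_j$ is the sign of the $j$th log-return of asset 1 after subtracting $a_1/J$ and adding $\gamma z_{j-1}$.

On each date, hold the asset whose transitory component equals $-\gamma$. Each change of sign earns $2\gamma$ in log-wealth and triggers a switch that costs $c$. Just before the last trade, log-wealth is therefore at least:

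$$2(1-r)\gamma\nu-c-\kappa+\xi$$

Here $\nu$ counts the sign changes so far, and $\xi$ is a centered Gaussian variable with variance at most one.

Under $Q_\mu$, the signs $z_1,z_2,\dots$ are independent and take each value with probability $1/2+O(J^{-1/2})$. By Chebyshev's inequality, $\nu\ge J/4$ with probability $1-O(1/J)$. Since $\gamma J\to\infty$, wealth tends to infinity in probability, uniformly in $\mu$.

On the last trading date, dispose of all wealth above the benchmark value plus $\rho+1$. This is feasible because $c>0$. The remaining holdings have bounded moments, and the final log-returns tend to zero. Hence $W\to\rho+1$ in $L^2$, uniformly in $\mu$. The return target is eventually met, and the worst-case variance tends to zero. □

In this example the transitory component is negligible relative to one period's return, so all autocorrelations tend to zero.

### Concluding remarks

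We have constructed one model-independent transformation that bounds the effects of the rebalancing frequency, the shape of the return distribution and weak serial dependence on the robust dynamic frontier. For rebalancing and for the value of serial dependence, the bounds with an extended horizon are uniform over all sets of rival means that satisfy (C1). The other bounds also involve the affine dimension of that set.

The threshold $c=2\gamma$ is sharp, but we do not claim that the convergence rates are. The proof relies on the absence of short sales, and it gives no bound on the cost of sampling from the kernels $K_l$.

## REFERENCES

Bayraktar, E., Dolinskyi, L., and Dolinsky, Y. (2020). Extended weak convergence and utility maximisation with proportional transaction costs. *Finance and Stochastics* **24**(4), 1013–1034.

Beveridge, S., and Nelson, C. R. (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the "business cycle". *Journal of Monetary Economics* **7**(2), 151–174.

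Cover, T. M., and Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory* **42**(2), 348–363.

Dolinsky, Y. (2010). Limit theorems for partial hedging under transaction costs. arXiv:1004.1576.

Dvoretzky, A. (1972). Asymptotic normality for sums of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 2, pp. 513–535.

Ekren, I., Liu, R., and Muhle-Karbe, J. (2015). Optimal rebalancing frequencies for multidimensional portfolios. arXiv:1510.05097.

Guasoni, P., and Muhle-Karbe, J. (2012). Portfolio choice with transaction costs: a user's guide. arXiv:1207.7330.

Jakobsen, E. R., Picarelli, A., and Reisinger, C. (2019). Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193.

Jouini, E., and Kallal, H. (1995). Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory* **66**(1), 178–197.

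Kreps, D. M., and Schachermayer, W. (2020). Convergence of optimal expected utility for a sequence of discrete-time markets. *Mathematical Finance* **30**(4), 1205–1228.

Krylov, N. V. (1999). Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability* **4**(2), 1–19.

Kuhn, D., Parpas, P., Rustem, B., and Fonseca, R. (2009). Dynamic mean-variance portfolio analysis under model risk. *Journal of Computational Finance* **12**(4), 91–115.

Pham, H., Wei, X., and Zhou, C. (2022). Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. *Mathematical Finance* **32**(1), 349–404.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* **22**(4), 1679–1706.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.
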